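\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\ave}{ave}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[defn]{Remark}
\numberwithin{equation}{section}
\newcommand\me{\mathrm{e}}
\newcommand\mi{\mathrm{i}}
\newcommand\mE{\mathbb{E}}
\newcommand\mP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\cV{\mathcal{V}}
\newcommand\eps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}

\begin{document}
\title{\textbf{High-dimensional Simultaneous Inference on Non-Gaussian VAR Models without Causality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
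\maketitle

\begin{abstract}
A vector autoregression (VAR) has a stationary solution whenever its characteristic roots avoid the unit circle. High-dimensional theory, however, covers only causal models, in which all roots lie outside the circle. We remove this restriction. The roots may lie on both sides in unknown numbers, and the dimension may grow exponentially in a power of the sample size. The innovations have an unknown non-Gaussian law, may be asymmetric and cross-sectionally dependent, and need only $q>2$ moments. Although exponentially many models can share the same autocovariances, we show that a short sequence of convex programs finds the true one. For row-sparse transition matrices, a de-biased estimator attains the minimax entrywise rate $\sqrt{\log p/n}$, and a multiplier bootstrap gives asymptotically exact simultaneous confidence intervals for all coefficients. The procedure runs in polynomial time. The same argument yields a necessary and sufficient condition for a stationary VAR with finite variance to be identified.
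\end{abstract}

\section{Introduction}
Regularized estimation of large VAR models is well understood under Gaussian innovations (\cite{basu}, \cite{han}), and robust versions are available under moment conditions (\cite{wang}). Tests and confidence regions were developed by \cite{zheng} and \cite{krampe}, among others. Our starting point is \cite{liu}, who proposed a robust one-step estimator and a multiplier bootstrap for testing all transition coefficients of a non-Gaussian VAR at once. One of their aims was to cover every stationary model. For this reason they replaced the usual norm bound on the transition matrix by the spectral radius condition $\rho(A)<1$, which they describe as necessary and sufficient for stationarity.

That condition in fact characterizes \emph{causal} stationary solutions, and all of the works above rely on causality. The equation $X_t=2X_{t-1}+\eps_t$ has the stationary solution $X_t=-\sum_{j\ge1}2^{-j}\eps_{t+j}$. Here the regressor is correlated with the error, and least squares converges to $1/2$. With Gaussian innovations this does no harm, because the coefficients $2$ and $1/2$ describe the same process. With non-Gaussian innovations the two models differ, and assuming causality excludes one of them.

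Noncausal models have a large literature in fixed dimension; see \cite{breidt}, \cite{lanne} and, for their use in describing speculative bubbles, \cite{gz}. Sufficient conditions for identification, based on higher-order cumulants or independent components, are given by \cite{chan} and \cite{velasco}. VAR models with roots on both sides of the circle are estimated by maximum likelihood (\cite{davis}), by minimizing nonlinear autocovariances of the residuals (\cite{gj}), or by matching higher-order spectra (\cite{velasco}). These criteria are nonconvex, and local optima with misplaced roots are a known difficulty (\cite{cubadda}). The closest work on large systems is \cite{rgcov}. It regularizes the weight matrix of such a criterion, but leaves the coefficients unregularized and treats the dimension as fixed. We are not aware of any consistency result for noncausal VAR models with more series than observations, even for a computationally infeasible estimator.

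We consider the model
\begin{equation}\label{var}
X_t=A_1X_{t-1}+\dots+A_dX_{t-d}+\eps_t,\qquad X_t\in\R^p,
\end{equation}
observed for $t=1,\dots,n$, with no knowledge of the side on which each root lies. The goal is to test
$$H_0:A_l=A_l^0\ \text{ for all }l\qquad\text{versus}\qquad H_1:A_l\ne A_l^0\ \text{ for some }l,$$
and to give simultaneous confidence intervals for the $dp^2$ coefficients. We first determine exactly when the coefficients are identified (Theorem \ref{ident}). We then construct a convex estimator that is consistent in exponential dimension without sparsity (Theorem \ref{pilot}). Under row sparsity it can be de-biased to reach the optimal rate (Theorem \ref{rate}), and bootstrap critical values are asymptotically exact (Theorem \ref{boot}).

Three obstacles arise. (i) Second moments do not locate the roots: for $d=1$, as many as $2^p$ matrices, or even a continuum, fit the same autocovariances. We filter the data into a finite moving average and reweight it by a complex exponential. The change in its covariance has a triangular structure that can be solved one lag at a time. The intermediate systems may be singular, but any bounded solution of them leads to the right final answer (Lemma \ref{peel}). (ii) The lagged observations are endogenous. We therefore use an instrument built from the innovations at other dates, together with a score that is uncorrelated with every linear function of the innovation. (iii) The scores are not martingale differences, and we make no mixing assumption. A coupling reduces the analysis to finitely dependent data.

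Several ingredients have precedents. The filter is the one behind the inverse autocorrelations of \cite{cleveland}. A reduction of scalar noncausal autoregressions to moving averages appears in \cite{gs}, and cumulant equations for multichannel moving averages were solved by \cite{gim} and, recursively, by \cite{tong}. Hessians of the log characteristic function were used for source separation by \cite{yeredor}. Our correction step follows \cite{bickel} and \cite{liu}, and it exploits non-Gaussianity in a way related to \cite{hyvarinen} and \cite{mackey}.

Section \ref{main} describes the procedure and states the main results. Section \ref{est} contains the estimation bounds behind them, and Section \ref{GA} the Gaussian approximation. Section \ref{ex} checks the assumptions in examples. Proofs are in the appendix.

We use the following notation. Vector norms are $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$, and $\mathbf e_j$ is the $j$-th unit vector. For a real or complex matrix, $\|B\|_1$ and $\|B\|_\infty$ are the largest absolute column and row sums, and $\|B\|_{\max}$ is the largest modulus of an entry. The norm $\|B\|_*=\|B\|_1\vee\|B\|_\infty$ is submultiplicative and dominates the spectral norm. The transpose $B^\top$ involves no conjugation. We often use
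$$\|BB'\|_{\max}\le\min\{\|B\|_\infty\|B'\|_{\max},\ \|B\|_{\max}\|B'\|_1\}.$$
The lag operator is $L$, and $\ave_{t\in I}$ is the average over $I$. The order $d$ and the moment index $q\in(2,4]$ are fixed, and $C,c$ denote constants that depend only on them.

\section{Main Results}\label{main}
\subsection{Vector autoregressive model}
Let $A=(A_1,\dots,A_d)$ and $X_t^-=(X_{t-1}^\top,\dots,X_{t-d}^\top)^\top$. Put $\Phi_0=I$, $\Phi_l=-A_l$ for $1\le l\le d$, $\Phi_l=0$ otherwise, and $\Phi(z)=\sum_l\Phi_lz^l$. Then \eqref{var} reads $\Phi(L)X_t=X_t-AX_t^-=\eps_t$. Throughout, the $\eps_t$ are i.i.d.\ with mean zero and nonsingular covariance $\Sigma$, and $\det\Phi(z)\ne0$ for $|z|=1$. The unique stationary solution is
$$X_t=\sum_{j\in\mathbb Z}\Psi_j\eps_{t-j},\qquad\text{where }\Phi(z)^{-1}=\sum_{j\in\mathbb Z}\Psi_jz^j\ \text{ on }|z|=1 .$$
Zeros of $\det\Phi$ in the open unit disc are called noncausal roots.

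\begin{defn}
A nonzero subspace $\mathcal W\subset\R^p$ is a \emph{Gaussian factor} if $(w^\top\eps_0)_{w\in\mathcal W}$ is Gaussian and is independent of the family of all linear combinations of $\eps_0$ that are uncorrelated with it.
\end{defn}

\begin{thm}\label{ident}
Assume only finite variance. The following are equivalent.
\begin{itemize}
\item[(i)] There is a real matrix polynomial $\Phi'\ne\Phi$ with $\Phi'(0)=I$ such that $\Phi'(L)X_t$ is i.i.d.
\item[(ii)] There are $z_0\in\mathbb C$ and $u\in\mathbb C^p\setminus\{0\}$ such that $u^\top\Phi(z_0)=0$ and $\operatorname{span}(\re u,\im u)$ is a Gaussian factor.
\end{itemize}
When they hold, $\Phi'$ can be chosen of degree at most $d$.
\end{thm}

Thus an innovation law identifies every stationary VAR if and only if it has no Gaussian factor. Some non-Gaussianity condition is therefore unavoidable once causality is dropped.

Two objects drive the construction. Let $K=\Sigma^{-1}$ and $\xi_t=K\eps_t$. The first object is the \emph{dual process}
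\begin{equation}\label{dual}
U_t=\sum_{l=0}^d\Phi_l^\top\xi_{t+l}=\sum_{|h|\le d}\Theta_hX_{t+h},\qquad\Theta_h=\sum_l\Phi_l^\top K\Phi_{l-h}.
\end{equation}
Since $\mE[\eps_t\xi_t^\top]=I$,
\begin{equation}\label{biorth}
\mE[X_{t+h}U_t^\top]=\sum_l\Psi_{h-l}\Phi_l=\mathbf 1\{h=0\}I .
\end{equation}
Let $\Gamma$ be the covariance matrix of $(X_{t-d}^\top,\dots,X_{t+d}^\top)^\top$ and $\Theta=(\Theta_{-d},\dots,\Theta_d)$. Then $\Theta\Gamma=E_0:=(0,\dots,0,I,0,\dots,0)$. So $\Theta$ is the middle block row of $\Gamma^{-1}$, and second moments determine it wherever the roots lie.

The second object measures non-Gaussianity. For $v\in\R^p$ let $\varphi(v)=\mE\me^{\mi v^\top\xi_0}$. When $\varphi(v)\neq0$, put
$$\mu(v)=\frac{\mE[\xi_0\me^{\mi v^\top\xi_0}]}{\varphi(v)},\qquad H(v)=\frac{\mE[\xi_0\xi_0^\top\me^{\mi v^\top\xi_0}]}{\varphi(v)}-\mu(v)\mu(v)^\top-K.$$
The symmetric matrix $H(v)=-\nabla^2\log\varphi(v)-K$ vanishes for Gaussian innovations. We also write
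$$\chi(v)=\mE\me^{\mi v^\top U_0}=\prod_{l=0}^d\varphi(\Phi_lv).$$

\subsection{De-biased estimator}\label{debias}
The procedure takes as inputs a bound $M\ge2$, a sparsity level $s\ge1$, and a finite set of probes $\cV\subset\{v\in\R^p:|v|_1\le M\}$. Multiples of the unit vectors are the typical probes. Set
$$\Lambda=\log(np|\cV|),\qquad b=n^{1/q},\qquad\psi(x)=\max\{-b,\min(x,b)\},$$
with $\psi$ applied entrywise. We write $x\lesssim y$ for $x\le CM^cy$, and $x\preceq y$ for $x\le C(M\Lambda)^cy$.

We work with $Y_t=X_t+\vartheta_t/n$, where the $\vartheta_t$ are independent and uniform on $[-1,1]^p$. This small perturbation serves only to justify sample splitting. With $J=\lceil\log_2n\rceil$ and $N=\lfloor n/((2J+6)\Lambda)\rfloor$, define the batches
$$I_k=2d+(2k-2)N+\{1,\dots,N\}\quad(1\le k\le J+3),\qquad I_*=\{2d+(2J+6)N+1,\dots,n-2d\}.$$
Consecutive batches are separated by $N$ dates, and $n_*=|I_*|=n(1-o(1))$. If a step below is undefined, for instance through division by zero, its output is set to zero.

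Section \ref{prec} uses $I_1,I_2,I_3$ to select a set $\wh\cV\subset\cV$ and to compute pilot estimates $\wh A$ (equivalently $\wh\Phi$), $\wh K$, and $\wh H(v),\wh\varphi(v),\wh\mu(v)$ for $v\in\wh\cV$. Suppose for now that these are given.

\medskip\noindent\emph{The instrument.} Stack the vectors $U_{t-l}-\Phi_l^\top U_t$ for $l=1,\dots,d$. The term in $\xi_t$ cancels, so the result is $\sum_{0<|h|\le d}W_h\eps_{t+h}$, where the $l$-th block of $W_h\in\R^{dp\times p}$ is $(\Phi_{h+l}-\Phi_h\Phi_l)^\top K$. This vector is independent of $\eps_t$, and \eqref{biorth} gives
\begin{equation}\label{instr}
\sum_{0<|h|\le d}\mE[X_t^-\eps_{t+h}^\top]W_h^\top=I_{dp}.
\end{equation}
Define $\wh W_h$ by substituting $\wh\Phi$ and $\wh K$.

\medskip\noindent\emph{The score.} Let the complex $p\times p|\wh\cV|$ matrix $\wh R=(\wh R_v)_{v\in\wh\cV}$ minimize $\|\re\sum_vR_v\wh H(v)-I\|_{\max}$ subject to $\|R\|_\infty\le M$. Define $f:\R^p\to\R^p$ by
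\begin{equation}\label{f}
f(x)=x-\re\sum_{v\in\wh\cV}\wh R_v\Big[\big(\wh Kx-\wh\mu(v)\big)\frac{\me^{\mi v^\top\wh Kx}}{\wh\varphi(v)}-\wh Kx\Big].
\end{equation}
It is designed so that $\mE\nabla f(\eps_0)\approx I$ and $\mE[f(\eps_0)\eps_0^\top]\approx0$. Under a Gaussian law, Stein's identity would make these two properties incompatible.

\medskip\noindent\emph{The correction.} For $B\in\R^{p\times dp}$ let $r_t(B)=Y_t-BY_t^-$ and
$$S_t(B)=f(r_t(B))\Big(\sum_{0<|h|\le d}\wh W_hr_{t+h}(B)\Big)^\top,\qquad\mathcal D_I(B)=B+\ave_{t\in I}\psi(S_t(B)).$$
Let $\mathcal H_s$ keep the $s$ entries of largest modulus in each row and set the others to zero. The de-biased estimator $\check A$ is defined by
\begin{equation}\label{check}
B_0=\mathcal H_s(\wh A),\qquad B_k=\mathcal H_s\big(\mathcal D_{I_{k+3}}(B_{k-1})\big)\quad(1\le k\le J),\qquad\check A=\mathcal D_{I_*}(B_J).
\end{equation}
If the residuals are replaced by the true innovations, $S_t$ has mean exactly zero, whatever the errors in $f$ and $\wh W$. Those errors therefore enter the bias only as multiples of $B-A$, and iteration removes their effect.

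\subsection{Estimation of the precision matrix and the pilot estimator}\label{prec}
Let $\mathbf Y_t=(Y_{t-d}^\top,\dots,Y_{t+d}^\top)^\top$ and $\wh\Gamma=\ave_{t\in I_1}\psi(\mathbf Y_t)\psi(\mathbf Y_t)^\top$. We estimate the dual process by a variant of CLIME (\cite{cai}):
$$\wh\Theta\in\argmin_{\|\Theta'\|_\infty\le M^3}\|\Theta'\wh\Gamma-E_0\|_{\max},\qquad\wh U_t=\wh\Theta\mathbf Y_t.$$

When $\chi(v)\ne0$, write $\langle g\rangle_v=\mE[g\,\me^{\mi v^\top U_0}]/\chi(v)$. For $|h|,|h'|\le d$ define
\begin{equation}\label{Tdef}
C_{h,h'}(v)=\langle U_hU_{h'}^\top\rangle_v-\langle U_h\rangle_v\langle U_{h'}\rangle_v^\top,\qquad T_{h,h'}(v)=C_{h,h'}(v)-C_{h,h'}(0).
\end{equation}
The weight is the product $\prod_{l=0}^d\me^{\mi(\Phi_lv)^\top\xi_l}$. Under it, distinct $\xi_l$ remain uncorrelated, and the covariance of $\xi_l$ changes by $H(\Phi_lv)$. Hence $T_{h,h'}(v)=\sum_{l=0}^d\Phi_{l-h}^\top H(\Phi_lv)\Phi_{l-h'}$. With $P_{l,r}(v)=H(\Phi_lv)\Phi_r$, this becomes
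\begin{equation}\label{tri}
P_{l,r}(v)=T_{l,l-r}(v)-\sum_{k=1}^{d-l}P_{l+k,k}(v)^\top\Phi_{k+r},\qquad P_{l,0}(v)\Phi_r=P_{l,r}(v),\qquad0\le l,r\le d.
\end{equation}

Let $\wh\chi(v)=\ave_{t\in I_2}\me^{\mi v^\top\wh U_t}$ and $\wh\cV=\{v\in\cV:|\wh\chi(v)|\ge1/(2M)\}$. Define $\wh T_{h,h'}(v)$ as in \eqref{Tdef}, using averages over $I_2$, the weights $\me^{\mi v^\top\wh U_t}/\wh\chi(v)$, and $\psi(\wh U_{t+h})$ in place of $U_h$. For $l=d,d-1,\dots,0$, compute
\begin{align}
\wh P_{l,r}(v)&=\wh T_{l,l-r}(v)-\sum_{k=1}^{d-l}\wh P_{l+k,k}(v)^\top F^{(l+k)}_{k+r},&&0\le r\le d,\label{rec1}\\
F^{(l)}_r&\in\argmin_{F\in\R^{p\times p},\ \|F\|_*\le M}\ \max_{v\in\wh\cV}\|\wh P_{l,0}(v)F-\wh P_{l,r}(v)\|_{\max},&&1\le r\le d,\label{rec2}
\end{align}
with $F_r^{(l)}=0$ for $r>d$. The pilot estimates are $\wh\Phi_r=-\wh A_r=F^{(0)}_r$ and $\wh H(v)=\wh P_{0,0}(v)$. For $d=1$ there are just two programs: solve $\wh T_{1,1}F\approx\wh T_{1,0}$, and then solve $(\wh T_{0,0}-\wh T_{1,0}^\top F)\wh\Phi_1\approx\wh T_{0,-1}$.

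To estimate $K$, let $\Pi_0=I$ and $\Pi_h=-\sum_{l=1}^h\Phi_l\Pi_{h-l}$. By \eqref{dual},
$$\sum_{h=0}^d\Pi_h^\top\Theta_{-h}=\sum_{k=0}^d\Big(\sum_{l=0}^k\Phi_l\Pi_{k-l}\Big)^\top K\Phi_k=K.$$
Define $\wh K$ by substituting $\wh\Phi$ and $\wh\Theta$ on the left. Finally, with $\wh\xi_t=\wh Kr_t(\wh A)$, put
$$\wh\varphi(v)=\ave_{t\in I_3}\me^{\mi v^\top\wh\xi_t},\qquad\wh\mu(v)=\ave_{t\in I_3}\psi(\wh\xi_t)\me^{\mi v^\top\wh\xi_t}/\wh\varphi(v).$$

Every optimization above is a linear or second-order cone program. Any measurable choice of minimizers is allowed, and an optimization error of $1/n$ does not affect the statistical bounds. The total cost is thus polynomial in $n$, $p$ and $|\cV|$.

\subsection{Simultaneous inference}
Let $\gamma=\min(1,q-2)$ and $\cV_0=\{v\in\cV:|\chi(v)|\ge1/M\}$. The quantities $p,s,M,\cV$ and the model may all depend on $n$.

\medskip\noindent\textbf{Assumptions}
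\begin{itemize}
\item[(A1)] $\sum_{l=0}^d\|\Phi_l\|_*\le M$ and $\sup_{|z|=1}\|\Phi(z)^{-1}\|_*\le M$.
\item[(A2)] $\|\Sigma\|_*\vee\|K\|_*\le M$, and $\|w^\top\eps_0\|_{L^q}\le M|w|_2$ for all $w\in\R^p$.
\item[(A3)] $|x|_\infty\le M\max_{v\in\cV_0}|H(v)x|_\infty$ for all $x\in\R^p$.
\item[(A4)] Each row of $A$ has at most $s$ nonzero entries, and $s(M\Lambda)^{c_*}=o(n^{\gamma^2(1/2-1/q)})$, where $c_*=c_*(d,q)$ is a sufficiently large constant.
\item[(A5)] $\eps_0$ has a positive $C^1$ density $\pi$ with $\mE[(\partial_k\log\pi(\eps_0))^2]\le M$ for all $k$.
\end{itemize}
Assumption (A1) is a two-sided counterpart of the spectral decay index of \cite{liu}. It involves the unit circle only. Assumption (A3) quantifies non-Gaussianity. It holds with bounded $M$ for Student innovations, whether independent or multivariate (Section \ref{ex}). Assumption (A5) is used only to bound the asymptotic variances from below.

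\begin{thm}\label{pilot}
Under (A1)--(A3), with probability at least $1-C/n$,
$$\|\wh A-A\|_{\max}\le C(M\Lambda)^cn^{-\gamma(1/2-1/q)}.$$
\end{thm}

\begin{thm}\label{rate}
Under (A1)--(A4),
$$\|\check A-A\|_{\max}=O_{\mP}\Big(M^c\sqrt{\log(2p)/n}\Big).$$
Moreover, with probability tending to one, the VAR with coefficient matrix $B_J$ has exactly the true number of noncausal roots.
\end{thm}

For bounded $M$ this rate cannot be improved, even if the model is known to be causal.

\begin{prop}\label{lower}
There are constants $M,\theta,c_0>0$ with the following property. Let $4\le p\le\me^n$ and $\cV=\{\theta\mathbf e_j\}_{j\le p}$. For every estimator $\widetilde A$, some causal model with one nonzero coefficient satisfies (A1)--(A3), (A5) and $\mP(\|\widetilde A-A\|_{\max}\ge c_0\sqrt{\log p/n})\ge1/4$.
\end{prop}

We can now state the main theorem. Let $\eta_t$ be i.i.d.\ $N(0,1)$, independent of the data, and put
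$$V^*=\Big\|\frac1{\sqrt{n_*}}\sum_{t\in I_*}\eta_t\,\psi(S_t(B_J))\Big\|_{\max},\qquad c(\alpha)=\inf\{y:\mP(V^*\le y\mid Y_1,\dots,Y_n)\ge1-\alpha\}.$$

\begin{thm}\label{boot}
Uniformly over all models satisfying (A1)--(A5),
$$\sup_{\alpha\in(0,1)}\Big|\mP\big(\sqrt{n_*}\,\|\check A-A\|_{\max}>c(\alpha)\big)-\alpha\Big|=o(1).$$
\end{thm}

Consequently the intervals $\check A_{kj}\pm c(\alpha)/\sqrt{n_*}$ have joint coverage tending to $1-\alpha$. The test that rejects $H_0$ when $\sqrt{n_*}\|\check A-A^0\|_{\max}>c(\alpha)$ has asymptotic size $\alpha$.

\begin{rem}
For $q=4$, bounded $M$ and $|\cV|=p$, the scaling condition is $s\log^{c_*}(np)=o(n^{1/4})$. For every $q>2$ it allows $\log p$ to grow as a power of $n$. Unlike \cite{liu}, we assume neither symmetric innovations nor a sparse precision matrix. On the other hand, we need (A3), bounds on column sums as well as row sums, and slightly more than two moments. We do not claim that the sparsity range or the exponents $c,c_*$ are optimal, or that $\check A$ is semiparametrically efficient.
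\end{rem}

\section{Estimation}\label{est}
In a noncausal model, early observations depend on all later innovations. Our convex programs need not be continuous in the data, so even weak dependence between batches cannot simply be ignored. The next lemma removes it.

\begin{lem}\label{couple}
Under (A1) and (A2), $\sum_j\|\Psi_j\|_*\lesssim1$ and $\|w^\top X_t\|_{L^q}\lesssim|w|_2$. There is an integer $m\preceq1$ such that $Y_t'=\sum_{|j|\le m}\Psi_j\eps_{t-j}+\vartheta_t/n$ satisfies $\|Y'_{tk}-X_{tk}\|_{L^q}\le2/n$ for all $t,k$. The laws of $((\eps_t)_{t\in\mathbb Z},Y_1,\dots,Y_n)$ and $((\eps_t)_{t\in\mathbb Z},Y'_1,\dots,Y'_n)$ differ by at most $1/n$ in total variation.
\end{lem}

\emph{From now on $Y$ is replaced by $Y'$.} Put
$$\delta=b/\sqrt n=n^{1/q-1/2},\qquad\kappa=\delta^{\gamma^2/2},\qquad\varpi=\sqrt s\,\kappa,$$
so that $n^{-1/2}\le\delta\le\delta^\gamma\le\kappa^2$. We may assume that $(M\Lambda)^c\delta^\gamma$ is small for any given $c$, because Theorem \ref{pilot} is otherwise trivial. Under (A4), $(M\Lambda)^c\varpi^{1/3}\to0$ for each of the finitely many exponents $c$ that occur below. This requirement determines $c_*$. Results that assume (A4) are stated for large $n$.

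In particular $N>2m+4d$, so the variables $(\eps_{t+h},Y_{t+h})_{|h|\le2d}$ attached to different batches are independent. When we analyze a batch, we condition on the earlier ones, and $\mE$ treats their outputs as constants. ``With high probability'' means with probability at least $1-Cn^{-2}$.

\begin{lem}\label{bern}
Let $I$ be a batch, and let $g_t,x_t,y_t,w_t$ be fixed scalar functions of $(\eps_{t+h},Y_{t+h})_{|h|\le2d}$. Each of the following holds with probability at least $1-\me^{-4\Lambda}$.
\begin{itemize}
\item[(a)] If $|g_t|\le\beta$ and $\mE|g_t|^2\le\sigma^2$, then $|\ave_Ig_t-\mE g_t|\preceq\sigma/\sqrt n+\beta/n$.
\item[(b)] If $x_t,y_t$ are real with $L^q$ norms $\lesssim1$ and $|w_t|\le1$, then $|\ave_I\psi(x_t)\psi(y_t)w_t-\mE[x_ty_tw_t]|\preceq\delta^2$.
\end{itemize}
\end{lem}
We apply this lemma to at most $Cp^4|\cV|$ functions per batch, so union bounds are left implicit.

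\begin{thm}[Estimation of $\Theta$ and $T$]\label{thT}
Under (A1) and (A2), the following hold with high probability. Each row of $\wh\Theta-\Theta$ has Euclidean norm $\preceq\delta$. We have $\cV_0\subset\wh\cV\subset\{v:|\chi(v)|\ge1/(4M)\}$. For all $v\in\wh\cV$ and $|h|,|h'|\le d$,
$$\|\wh T_{h,h'}(v)-T_{h,h'}(v)\|_{\max}\preceq\delta^\gamma.$$
\end{thm}

The next lemma is deterministic and is the core of the argument. For $l\ge1$, the matrices $P_{l,0}(v)=H(\Phi_lv)$ can be singular or zero, so $F^{(l)}_r$ may be far from $\Phi_r$. However, later stages use $F_r^{(l)}$ only after multiplication by that same matrix.

\begin{lem}[Stability of the recursion]\label{peel}
Let $\wh\cV$ be any finite set on which $\chi\ne0$. Suppose that $\|\Phi_r\|_*\le M$ for all $r$, and that $\|\wh T_{h,h'}(v)-T_{h,h'}(v)\|_{\max}\le e$ for all $v\in\wh\cV$ and $|h|,|h'|\le d$. Then, for every choice of minimizers in \eqref{rec2}, all $v\in\wh\cV$ and $1\le r\le d$,
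$$\|\wh H(v)-H(v)\|_{\max}\le(4M^2)^de,\qquad\|H(v)(\wh\Phi_r-\Phi_r)\|_{\max}\le3M(4M^2)^de.$$
\end{lem}

We turn to the ingredients of the correction step. Write $Z_t=\sum_{0<|h|\le d}\wh W_h\eps_{t+h}$.

\begin{lem}[Estimation of the instrument and the score]\label{nuis}
Under (A1)--(A4), with high probability the outputs of the first three batches have the following properties.
\begin{itemize}
\item[(a)] $\|\wh K-K\|_{\max}\preceq\kappa^2$, $\|\wh W_h\|_\infty\lesssim1$ and $\|\mE[X_t^-Z_t^\top]-I\|_{\max}\preceq\kappa^2$.
\item[(b)] Each $f_k$ is the real part of a linear combination, with coefficients of total modulus $\lesssim1$, of functions $g(x)=(a^\top x+\beta)\me^{\mi\theta^\top x}$. Here $a,\theta\in\R^p$, $\beta\in\mathbb C$ and $|a|_1,|\theta|_1,|\beta|\lesssim1$.
\item[(c)] $\|\mE\nabla f(\eps_0)-I\|_\infty\preceq\kappa$.
\item[(d)] $|\mE f_k(\eps_0)|\preceq\kappa$ and $|\mE[f_k(\eps_0)w^\top\eps_0]|\preceq\kappa^2|w|_1+\kappa|w|_2$ for all $k$ and $w$.
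\end{itemize}
\end{lem}

Fix such outputs, and define the ideal scores
$$S_t^0=f(\eps_t)Z_t^\top,\qquad\bar S_t=\psi(S_t^0)-\mE\psi(S_t^0).$$
The two factors of $S_t^0$ are independent. Its entries therefore have mean zero and $L^q$ norms $\lesssim1$.

\begin{thm}[One correction step]\label{step}
Assume (A1)--(A4) and the conclusions of Lemma \ref{nuis}. Let $I$ be a batch after $I_3$, and let $B$ be computed from earlier batches, with at most $s$ nonzero entries per row. Put $e=\|B-A\|_{\max}\vee n^{-1/2}$ and suppose $se\le1$. Then each entry of $\psi(S_t(B))-\psi(S_t^0)$ has second moment $\lesssim b\sqrt s\,e$, and with high probability
$$\Big\|\mathcal D_I(B)-A-\ave_{t\in I}\bar S_t\Big\|_{\max}\preceq\big\{\varpi+\sqrt s(\sqrt s\,e)^\gamma\big\}\,e.$$
\end{thm}

\section{Gaussian Approximation}\label{GA}
Theorem \ref{step} reduces the distribution of $\check A$ to that of
$$V=n_*^{-1/2}\sum_{t\in I_*}\bar S_t,$$
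which we regard as a vector by stacking its rows. The instrument contains future innovations, so the summands are not martingale differences. They are nevertheless almost serially uncorrelated, by Lemma \ref{nuis}(d). The limiting covariance is therefore the Kronecker product
$$D=\mE[f(\eps_0)f(\eps_0)^\top]\otimes\mE[Z_0Z_0^\top],$$
which has the same form as in the causal case. This is why the bootstrap needs no blocks.

\begin{thm}\label{gauss}
Assume (A1)--(A5), and fix outputs satisfying Lemma \ref{nuis}. Then the diagonal entries of $D$ lie between $1/(16M^4)$ and $CM^c$. For $G\sim N(0,D)$,
$$\sup_{y}\big|\mP(|V|_\infty\le y)-\mP(|G|_\infty\le y)\big|\preceq\kappa^{1/3}.$$
\end{thm}

As in \cite{liu}, the proof alternates large and small blocks. It uses three known results. In them, $G$ is a centered Gaussian vector in $\R^P$ whose variances are at least one, and the constants are universal. We may take $P\ge3$ by repeating coordinates.
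\begin{itemize}
\item[(G1)] (\cite{cck}, Proposition 2.1.) Let $x_1,\dots,x_w$, $w\ge4$, be i.i.d.\ and centered, with the covariance of $G$. Suppose that for some $\beta\ge1$ and all $j$, $\mE|x_{1j}|^{2+k}\le\beta^k$ for $k=1,2$, and $\mE\me^{|x_{1j}|/\beta}\le2$. Then the laws of $w^{-1/2}\sum_ix_i$ and $G$ differ on every rectangle by at most $C\{\beta^2\log^7(Pw)/w\}^{1/6}$.
\item[(G2)] (Nazarov's inequality; \cite{cck}, Lemma A.1.) For all $y$ and $a>0$, $\mP(y\le|G|_\infty\le y+a)\le Ca\sqrt{\log P}$.
\item[(G3)] (\cite{cckk}, Proposition 2.1.) Let $G'$ be centered Gaussian, with a covariance that differs from that of $G$ by at most $a$ in each entry. Then $\sup_y|\mP(|G|_\infty\le y)-\mP(|G'|_\infty\le y)|\le C\sqrt a\log P$.
\end{itemize}
We apply them after multiplying all vectors by $8M^2$, which costs only a power of $M$.

\section{Examples}\label{ex}
We report no simulations. Instead we check that the assumptions hold, with $M$ independent of $p$, in standard designs.

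\medskip\noindent(1) \emph{Transition matrices.} Let $d=1$ and $A=\operatorname{diag}(a_j)+E$, where $|a_j|\in[0,1/2]\cup[3/2,3]$ and $\|E\|_*\le1/4$. For instance, $E$ may be banded or block diagonal. A Neumann series gives $\|(I-zA)^{-1}\|_*\le4$ on $|z|=1$, so (A1) holds. The number of noncausal roots can be anything from $0$ to $p$.

\medskip\noindent(2) \emph{Independent or elliptical innovations.} Suppose (A1) and (A2) hold with a constant $M_0$. Take $\cV=\{\theta\mathbf e_j\}_{j\le p}$ with $\theta=M_0^{-3/2}$. Since $\operatorname{Var}(U_{0j})\le M_0^3$, we have $|\chi(\theta\mathbf e_j)|\ge1/2$. If $\eps_0$ has independent coordinates or is elliptical, then $\mE[\xi_0\mid\xi_{0j}]=K\mathbf e_j\xi_{0j}/K_{jj}$. Hence
$$(H(\theta\mathbf e_j)x)_j=h_j\,(Kx)_j,\qquad h_j=H_{jj}(\theta\mathbf e_j)/K_{jj}.$$
So (A3) holds once $M\ge M_0/\min_j|h_j|$.

For Student innovations with a fixed number $\nu>q$ of degrees of freedom, $\xi_{0j}/\sqrt{K_{jj}}$ is a normal variable with a nondegenerate random variance $\sigma^2$ of mean one. Let $y=\theta^2K_{jj}$, and let $\widetilde{\mE}$ and $\widetilde{\operatorname{Var}}$ refer to the law of $\sigma^2$ reweighted by $\me^{-y\sigma^2/2}$. Then
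$$h_j=\widetilde{\mE}\sigma^2-1-y\widetilde{\operatorname{Var}}(\sigma^2)<0.$$
This is continuous in $y$, and $y$ lies in a compact subset of $(0,\infty)$. So $\min_j|h_j|$ is bounded away from zero. The Fisher information for location is at most a constant times $K$, so (A5) holds as well.

\medskip\noindent(3) \emph{Structural shocks.} Let $\eps_t=Q^{-1}\omega_t$, where $\omega_t$ has independent standardized coordinates with characteristic functions $\varphi_k$. Put $h_k=-(\log\varphi_k)''-1$. Then $H(v)=Q^\top\operatorname{diag}\{h_k((Qv)_k)\}Q$. Hence (A3) holds if $\{\theta\mathbf e_k\}_{k\le p}\subset\cV_0$ and $M\ge\|Q^{-1}\|_*^2/\min_k|h_k(\theta Q_{kk})|$.

\medskip\noindent(4) \emph{Fixed dimension.} Suppose that no nonzero linear combination of $\eps_0$ is Gaussian. As in Step 1 of the proof of Theorem \ref{ident}, the matrices $H(v)$ for $v$ in a small ball around zero then have no common nonzero real null vector. The same is true of finitely many of them. So (A3) holds for every sufficiently fine grid $\cV$ in that ball and all large $M$.

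\appendix
\section{Proofs of Results in Section \ref{main}}

\begin{proof}[Proof of Theorem \ref{ident}]
Assume (i), and enlarge $d$ so that it bounds both degrees. Put $\eps'_t=\Phi'(L)X_t$ and $Q(z)=\Phi'(z)\Phi(z)^{-1}$, with expansion $\sum_jQ_jz^j$ on the unit circle. The covariance of $\eps'_t$ equals $Q(z)\Sigma\overline{Q(z)}^\top$ for every $|z|=1$. Since $\det\Phi'$ is a nonzero polynomial, this covariance is nonsingular. Hence $\det\Phi'$ has no zero on the circle, and $(\Phi',\eps')$ is a model of the same kind for $X$.

\emph{Step 1: a Gaussian subspace.} The two models have the same $\Gamma$, hence the same dual process and the same matrices $T_{h,h'}(v)$. Fix $v$ near zero. Run \eqref{rec1}--\eqref{rec2} with $\wh\cV=\{v\}$, $\wh T=T$ and $M$ large. By \eqref{tri} for the second model, the choice $F^{(l)}_r=\Phi'_r$ makes every objective zero. Lemma \ref{peel} for the first model, with $e=0$, gives $H(v)(\Phi'_r-\Phi_r)=0$.

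Let $\mathcal N$ be the span of the columns of all $\Phi_r'-\Phi_r$. For $x\in\mathcal N$, the function $y\mapsto\log\varphi(yx)$ has constant second derivative near zero. So $x^\top\xi_0$ has all the moments of a normal law, and is normal.

\emph{Step 2: independence.} Let $\mathcal L_t$ and $\mathcal L'_t$ be the spans in $L^2$ of the coordinates of $\eps_t$ and $\eps'_t$. Both families are orthogonal decompositions of the closed span $\mathcal L$ of $X$. Put $\mathcal C=\mathcal L_0\cap\mathcal L_0'$ and $\mathcal G=\mathcal L_0\ominus\mathcal C$. If $w\perp\mathcal N$, then $w^\top\eps_0=w^\top\eps_0'\in\mathcal C$. Since $\mE[x^\top\xi_0\,w^\top\eps_0]=x^\top w$, it follows that $\mathcal G\subset\{x^\top\xi_0:x\in\mathcal N\}$. Thus $\mathcal G$ is a Gaussian space.

An element of $\mathcal L_0$ is orthogonal to $\mathcal L\ominus\mathcal L'_0$ exactly when it lies in $\mathcal C$. So the projection of $\mathcal L\ominus\mathcal L'_0$ onto $\mathcal L_0$ is $\mathcal G$. Given $g\in\mathcal G$, we can therefore find $g'\in\mathcal L\ominus\mathcal L_0$ with $g+g'\in\mathcal L\ominus\mathcal L_0'$. Then $g'$ is independent of $\eps_0$, and $g+g'$ is independent of $\eps'_0$. For $x\in\mathcal C$ and real $y$, computing $\mE\me^{\mi x+\mi y(g+g')}$ in two ways gives
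$$\mE\me^{\mi x+\mi yg}\;\mE\me^{\mi yg'}=\mE\me^{\mi x}\;\mE\me^{\mi yg}\;\mE\me^{\mi yg'}.$$
For $y$ near zero the last factor can be cancelled. What remains on each side is entire in $y$, because $g$ is normal. So the identity extends to $y=1$, and $\mathcal G$ is independent of $\mathcal C$. Hence every nonzero subspace of $\mathcal W=\{w:w^\top\eps_0\in\mathcal G\}$ is a Gaussian factor.

\emph{Step 3: a root.} The rational function $Q$ is nonconstant, and $Q(0)=I$. If it were a polynomial of degree $k\ge1$, then $\mE[\eps_k'\eps_0'^\top]=Q_k\Sigma\ne0$, a contradiction. So it has a pole $z_0\in\mathbb C$. Let $Q_*\ne0$ be the leading Laurent coefficient there. Since $Q\Phi$ is a polynomial, $Q_*\Phi(z_0)=0$.

For $j\ne0$, the coordinates of $Q_j\eps_0$ are the projections of those of $\eps_j'$ onto $\mathcal L_0$. So the rows of $Q_j$ lie in $\mathcal W$. For $x\perp\mathcal W$, the function $Q(z)x$ is therefore constant on the circle, hence everywhere, and $Q_*x=0$. Any nonzero row $u^\top$ of $Q_*$ now satisfies (ii).

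\emph{The converse.} Assume (ii), and note that $|z_0|\notin\{0,1\}$. If $z_0$ is real, replace $u$ by its real or imaginary part, whichever is nonzero. Let the columns of $W$ be a basis of $\operatorname{span}(\re u,\im u)$. Then $W^\top\Phi(z)=a(z)G(z)$ for a real matrix polynomial $G$, with $a$ as follows.
\begin{itemize}
\item If $z_0$ is real, $a(z)=1-z/z_0$.
\item If $z_0$ is not real and $W$ has one column, $a(z)=(1-z/z_0)(1-z/\bar z_0)$.
\item Otherwise take $W=(\re u,\im u)$ and $a(z)=I_2-zF$, where $F$ represents multiplication by $1/z_0$ on $\mathbb C=\R^2$.
\end{itemize}
The process $x_t=G(L)X_t=a(L)^{-1}W^\top\eps_t$ is Gaussian. In the scalar cases, let $a'$ have the reciprocal roots and $a'(0)=1$. Then $|a'/a|$ is constant on the circle, so $a'(L)x_t$ is i.i.d.

In the third case, $x_t$ is a Gaussian Markov chain with a nonsingular covariance $\Gamma_x$. Put $F'=\Gamma_x(F^\top)^{-1}\Gamma_x^{-1}$ and $a'(z)=I_2-zF'$. If $|z_0|<1$, then $F'$ is the regression coefficient of $x_t$ on $x_{t-1}$. If $|z_0|>1$, then $F'^{-1}$ is that of $x_{t-1}$ on $x_t$. Either way $a'(L)x_t$ is i.i.d.

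In all cases $a'\ne a$. Let the columns of $W_\perp$ be a basis of $\{w:w^\top\Sigma W=0\}$. Define $\Phi'$ by $W^\top\Phi'=a'G$ and $W_\perp^\top\Phi'=W_\perp^\top\Phi$. Then $\Phi'(0)=I$, $\Phi'\neq\Phi$ and $\deg\Phi'\le d$. The sequences $a'(L)x_t$ and $W_\perp^\top\eps_t$ are i.i.d.\ and independent of each other, which gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{pilot}]
By Theorem \ref{thT} and Lemma \ref{peel}, with high probability $\|H(v)(\wh\Phi_r-\Phi_r)\|_{\max}\preceq\delta^\gamma$ for all $v\in\wh\cV\supset\cV_0$. Applying (A3) to each column gives
\begin{equation}\label{pil}
\|\wh A-A\|_{\max}+\max_{v\in\wh\cV}\|\wh H(v)-H(v)\|_{\max}\preceq\delta^\gamma.
\end{equation}
Lemma \ref{couple} transfers the bound to the original data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
First note that $\|\mathcal H_s(B)-A\|_{\max}\le2\|B-A\|_{\max}$. Indeed, if an entry in the support of $A$ is discarded, then an entry outside the support is kept in the same row. So the discarded entry of $B$ has modulus at most $\|B-A\|_{\max}$.

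Let $e_k=\|B_k-A\|_{\max}\vee n^{-1/2}$. By Lemma \ref{bern}(a), there is a deterministic $a_n$ with $n^{-1/2}\le a_n\preceq n^{-1/2}$ such that $2\|\ave_I\bar S_t\|_{\max}\le a_n$ with high probability in each batch after $I_3$. By \eqref{pil}, there is a deterministic $\bar e$ with $2a_n\le\bar e\preceq\delta^\gamma$ such that $e_0\le\bar e$ with high probability. We have $s\bar e\preceq\varpi^2$ and $\sqrt s(\sqrt s\,\bar e)^\gamma\preceq s\delta^{\gamma^2}=\varpi^2$.

As long as $e_{k-1}\le\bar e$, Theorem \ref{step} therefore applies, with a remainder $\preceq\varpi e_{k-1}$. For large $n$ this is at most $e_{k-1}/4$, so
$$e_k\le e_{k-1}/2+a_n\le\bar e.$$
By induction $e_J\le\bar e/n+2a_n$. Applying Theorem \ref{step} once more on $I_*$, we obtain with probability at least $1-C/n$
\begin{equation}\label{lin}
e_J\preceq n^{-1/2},\qquad\|\sqrt{n_*}(\check A-A)-V\|_{\max}\preceq\varpi.
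\end{equation}
Now use \eqref{bernk} below with $k=2d+1$ and $x=\log(dp^2)+y$. It gives $|V|_\infty\lesssim\sqrt x+\delta x$ with probability at least $1-C\me^{-y}$. Since $\delta\Lambda\to0$, the rate follows.

Let $\widetilde\Phi$ be the polynomial associated with $B_J$. On the circle, $\|\widetilde\Phi(z)-\Phi(z)\|_\infty\le2se_J\preceq\varpi^2$, which is eventually below $1/M$. By (A1), every convex combination of $\Phi$ and $\widetilde\Phi$ is invertible on the circle. By the argument principle, their determinants have equally many zeros in the disc.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Let the coordinates of $\eps_t$ be independent standardized $t_5$ variables. For $j=2,\dots,p$, take $A_1=a\mathbf e_1\mathbf e_j^\top$ with $a=2c_0\sqrt{\log p/n}\le1$, and set the other lags to zero. Then $\Phi(z)^{-1}=I+zA_1$, and the assumptions hold by Section \ref{ex}.

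The log density of $t_5$ has a bounded second derivative, so a shift by $y$ has Kullback--Leibler divergence at most $Cy^2$. Condition on coordinates $2,\dots,p$ of all the innovations. This shows that the divergence of each model from the model $A=0$ is at most $Cna^2$. For small $c_0$, that is at most $0.1\log(p-1)$. The models are at distance $a$ from each other. By Fano's inequality, any rule for recovering $j$ errs, for some $j$, with probability at least $0.9-\log2/\log3>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Condition on outputs of the first three batches that satisfy \eqref{pil} and Lemma \ref{nuis}. Let $F(y)=\mP(|G|_\infty\le y)$. By \eqref{lin}, Theorem \ref{gauss} and (G2),
\begin{equation}\label{ks1}
\sup_y\big|\mP(\sqrt{n_*}\|\check A-A\|_{\max}\le y)-F(y)\big|\preceq\varpi^{1/3}.
\end{equation}

Given the data, $V^*$ is the maximum norm of a $N(0,\wh D)$ vector, where $\wh D$ is the empirical second moment matrix of $\psi(S_t(B_J))$ over $I_*$. Each entry of $\psi(S_t^0)-S_t^0$ has second moment $\lesssim b^{2-q}=\delta^2$. By Theorem \ref{step} and the bound $e_J\preceq n^{-1/2}$, each entry of $\psi(S_t(B_J))-S_t^0$ thus has second moment $\preceq\sqrt s\,\delta\le\varpi^2$. Hence $\|\mE\wh D-D\|_{\max}\preceq\varpi$. The summands of $\wh D$ are bounded by $b^2$ and have second moments $\preceq b^2$, so Lemma \ref{bern}(a) gives $\|\wh D-\mE\wh D\|_{\max}\preceq\delta$. By (G3), with probability at least $1-C/n$,
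\begin{equation}\label{ks2}
\sup_y|\mP(V^*\le y\mid Y_1,\dots,Y_n)-F(y)|\preceq\varpi^{1/2}.
\end{equation}

Let $\epsilon_n\preceq\varpi^{1/3}$ be a deterministic bound for both \eqref{ks1} and \eqref{ks2}. The function $F$ is continuous and strictly increasing on $[0,\infty)$. On the event \eqref{ks2}, $c(\alpha)$ therefore lies between the quantiles of $F$ at levels $1-\alpha\mp\epsilon_n$, read as $\mp\infty$ when the level is outside $(0,1)$. By \eqref{ks1}, the rejection probability differs from $\alpha$ by at most $2\epsilon_n+C/n$. Removing the conditioning and undoing the coupling adds $C/n$. The bound does not depend on $\alpha$ or on the model, and it tends to zero by (A4).
\end{proof}

\section{Proofs of Results in Section \ref{est}}

\begin{proof}[Proof of Lemma \ref{couple}]
Let $a=1/(4dM^2)$. For $\me^{-a}\le|z|\le\me^a$,
$$\|\Phi(z)-\Phi(z/|z|)\|_*\le M(\me^{da}-1)\le1/(2M),$$
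so $\|\Phi(z)^{-1}\|_*\le2M$. Cauchy's formula gives $\|\Psi_j\|_*\le2M\me^{-a|j|}$. The first two claims follow from this and (A2).

Take $m=\lceil CM^2(\Lambda+\log M)\rceil$. Then each coordinate of $\sum_{|j|>m}\Psi_j\eps_{t-j}$ has $L^q$ norm at most $n^{-3}p^{-1}$, which gives the bound on $Y'-X$. Given the innovations, $Y$ and $Y'$ are uniform on cubes of side $2/n$ in $\R^{np}$. If the centers differ by $x$, the total variation distance is at most $n|x|_1/2$. Its expectation is at most $1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bern}]
Suppose $g_t$ is a real function of $k\le|I|$ consecutive terms of an i.i.d.\ sequence. Split $I$ into residue classes modulo $k$, and apply Bernstein's inequality to each class. For every $x>0$,
\begin{equation}\label{bernk}
\mP\Big(|\ave_Ig_t-\mE g_t|>C\sigma\sqrt{kx/|I|}+C\beta kx/|I|\Big)\le2k\me^{-x}.
\end{equation}
For (a), apply this to real and imaginary parts with $k=2m+4d+1$ and $x=C\Lambda$, and note that $n/|I|\preceq1$.

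For (b), let $z_t=|x_t|\vee|y_t|$ and recall that $b^q=n$. The truncation bias is at most $\mE[z_t^2\mathbf 1\{z_t>b\}]\lesssim b^{2-q}=\delta^2$. Part (a) applies with $\beta=b^2$ and $\sigma^2\lesssim b^{4-q}$, and it gives a deviation $\preceq b^2/n=\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thT}]
Lemmas \ref{couple} and \ref{bern}(b) give $\|\wh\Gamma-\Gamma\|_{\max}\preceq\delta^2$. The true $\Theta$ is feasible by \eqref{dual}, so
$$\|(\wh\Theta-\Theta)\Gamma\|_{\max}\le2M^3\|\wh\Gamma-\Gamma\|_{\max}.$$
A row $x^\top$ of $\wh\Theta-\Theta$ has $|x|_1\le2M^3$, and thus $x^\top\Gamma x\preceq\delta^2$. The inverse of $2\pi$ times the spectral density of $X$ is $\overline\Phi^\top K\Phi$, whose spectral norm is at most $M^3$. Hence the smallest eigenvalue of $\Gamma$ is at least $M^{-3}$, and $|x|_2\preceq\delta$. By Lemma \ref{couple},
$$\|\wh U_{tj}-U_{tj}\|_{L^q}\preceq\delta,\qquad\|\wh U_{tj}\|_{L^q}+\|U_{tj}\|_{L^q}\lesssim1 .$$

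By Lemma \ref{bern}(b), the average of $\psi(\wh U_{t+h,j})\psi(\wh U_{t+h',j'})\me^{\mi v^\top\wh U_t}$ over $I_2$ differs from $\mE[\wh U_{hj}\wh U_{h'j'}\me^{\mi v^\top\wh U_0}]$ by $\preceq\delta^2$. Replacing $\wh U$ by $U$ in the first two factors costs $\preceq\delta$. For the exponential, use $|\me^{\mi y}-1|\le2|y|^\gamma$. Since $2+\gamma\le q$, H\"older's inequality gives
$$\mE\big[|U_{hj}U_{h'j'}|\,|v^\top(\wh U_0-U_0)|^\gamma\big]\preceq\delta^\gamma.$$
The same bounds hold when one or both of the first two factors equal $1$, and when $v=0$. In particular $|\wh\chi(v)-\chi(v)|\le1/(4M)$, which gives the inclusions. On $\wh\cV$ all denominators have modulus at least $1/(4M)$, and the bound for $\wh T$ follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{peel}]
Let $e_l=\max_{v,r}\|\wh P_{l,r}(v)-P_{l,r}(v)\|_{\max}$, and write $H_l=H(\Phi_lv)$. For any feasible $F$, the matrices $\wh P_{l,0}F-\wh P_{l,r}$ and $H_l(F-\Phi_r)$ differ entrywise by at most $(M+1)e_l$. Comparing the minimizer with the feasible point $\Phi_r$ gives
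\begin{equation}\label{pred}
\|H_l(F_r^{(l)}-\Phi_r)\|_{\max}\le2(M+1)e_l\le3Me_l .
\end{equation}
For $l'=l+k$ we have $P_{l',k}^\top=\Phi_k^\top H_{l'}$, and therefore
$$\wh P_{l',k}^\top F^{(l')}_{k+r}-P_{l',k}^\top\Phi_{k+r}=(\wh P_{l',k}-P_{l',k})^\top F^{(l')}_{k+r}+\Phi_k^\top H_{l'}\big(F^{(l')}_{k+r}-\Phi_{k+r}\big).$$
By \eqref{pred}, the entries of this matrix are at most $(M+3M^2)e_{l'}$ in modulus. Subtracting \eqref{tri} from \eqref{rec1} yields
$$e_l\le e+(M+3M^2)\sum_{l'>l}e_{l'}.$$
Downward induction gives $e_l\le(1+M+3M^2)^{d-l}e\le(4M^2)^{d-l}e$. Since $H_0=H(v)$, the case $l=0$ and \eqref{pred} prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{nuis}]
Work on the events of Theorem \ref{thT} and \eqref{pil}.

(a) The matrices $\Phi_l,\wh\Phi_l,\Theta_h,K$ have $\|\cdot\|_*\lesssim1$, and $\|\wh\Theta\|_\infty\lesssim1$. Replacing factors one at a time gives $\|\wh\Pi_h\|_*\lesssim1$ and $\|\wh\Pi_h-\Pi_h\|_{\max}\preceq\delta^\gamma$. So $\|\wh K\|_\infty\lesssim1$, and
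$$\wh K-K=\sum_h(\wh\Pi_h-\Pi_h)^\top\Theta_{-h}+\sum_h\wh\Pi_h^\top(\wh\Theta_{-h}-\Theta_{-h})$$
has entries $\preceq\delta^\gamma$. In the same way, $\|\wh W_h\|_\infty\lesssim1$ and $\|\wh W_h-W_h\|_{\max}\preceq\delta^\gamma$. Finally, $\mE[X_{t-l}\eps_{t+h}^\top]=\Psi_{-l-h}\Sigma$ has $\|\cdot\|_\infty\lesssim1$. The last claim of (a) now follows from \eqref{instr}.

(b) Since $|x|_2^2\le|x|_1|x|_\infty$, the rows of $\wh K-K$ and $\wh A-A$ have Euclidean norm $\preceq\delta^{\gamma/2}$. Hence the coordinates of $\wh K\eps_t-\xi_t$ and $\wh\xi_t-\xi_t$ have $L^q$ norm $\preceq\delta^{\gamma/2}$. On $\wh\cV$ we have $|\varphi(v)|\ge|\chi(v)|\ge1/(4M)$. Lemma \ref{bern}(b) and the Cauchy--Schwarz inequality then give
\begin{equation}\label{phimu}
|\wh\varphi(v)-\varphi(v)|+|\wh\mu(v)-\mu(v)|_\infty\preceq\delta^{\gamma/2}\le\kappa.
\end{equation}
So $1/|\wh\varphi(v)|$, $|\wh\mu(v)|_\infty$ and $|\wh K^\top v|_1$ are all $\lesssim1$. Together with $\|\wh R\|_\infty\le M$, this proves (b).

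(c) The Jacobian of the bracket in \eqref{f} is
$$\Big(\frac{\me^{\mi v^\top\wh Kx}}{\wh\varphi(v)}-1\Big)\wh K+\mi\big(\wh Kx-\wh\mu(v)\big)\frac{\me^{\mi v^\top\wh Kx}}{\wh\varphi(v)}\,v^\top\wh K .$$
At $x=\eps_0$, the scalar multiplying $\wh K$ and the vector multiplying $v^\top\wh K$ would have mean zero with the true $K,\varphi,\mu$. By the bounds in (b), their means are $\preceq\kappa$ entrywise. So the expected Jacobian has $\|\cdot\|_\infty\preceq\kappa$, and (c) follows.

(d) Define $f^\circ$ by \eqref{f} with the true $K,\varphi,\mu$ and the same $\wh R$. Then
$$\mE f^\circ(\eps_0)=0,\qquad\mE[f^\circ(\eps_0)\xi_0^\top]=I-\re\sum_v\wh R_vH(v).$$
By (A3), the real-linear functional $(H(v)x)_{v\in\cV_0}\mapsto x_k$ is well defined and has norm at most $M$ for the maximum norm. By the Hahn--Banach theorem, it has the form $y\mapsto\re(r^\top y)$ with $|r|_1\le M$. So some feasible $R$ satisfies $\re\sum_vR_vH(v)=I$. Comparing $\wh R$ with it and using \eqref{pil} gives $\|\mE[f^\circ(\eps_0)\xi_0^\top]\|_{\max}\preceq\delta^\gamma$. Since $\eps_0=\Sigma\xi_0$, we get $|\mE[f_k^\circ(\eps_0)w^\top\eps_0]|\preceq\kappa^2|w|_1$.

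It remains to compare $f$ with $f^\circ$. The variable $(1+|\xi_{0j}|)\,|v^\top(\wh K-K)\eps_0|^\gamma$ has $L^{q/(1+\gamma)}$ norm $\preceq\delta^{\gamma^2/2}=\kappa$. With \eqref{phimu}, this shows that $\|f_k(\eps_0)-f_k^\circ(\eps_0)\|_{L^{q/(1+\gamma)}}\preceq\kappa$. Since $2+\gamma\le q$, H\"older's inequality and (A2) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{step}]
Put $\Delta=B-A$ and $\rho=\sqrt s\,e\le1$. The rows of $\Delta$ have $\ell_1$ norm at most $2se$ and Euclidean norm at most $2\rho$. By Lemma \ref{couple},
$$\zeta_t:=r_t(B)-\eps_t=-\Delta X_t^-+\omega_t,\qquad\|\omega_{tk}\|_{L^q}\lesssim1/n,\qquad\|\zeta_{tk}\|_{L^q}\lesssim\rho.$$
Fix $t$ and drop it from the notation. The vector $\zeta$ is linear in independent centered vectors. So $\zeta=\zeta'+\zeta''$, where $\zeta'=\mE[\zeta\mid\eps]$ and the pair $(\zeta'',Z)$ is independent of $\eps$. Let $\widetilde Z=\sum_{0<|h|\le d}\wh W_h\zeta_{t+h}$. The coordinates of $\zeta',\zeta'',\widetilde Z$ have $L^q$ norms $\lesssim\rho$.

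For a function $g$ as in Lemma \ref{nuis}(b), direct expansion gives
\begin{align}
|g(x+y)-g(x)|&\le|a^\top y|+|a^\top x+\beta|\min(2,|\theta^\top y|),\label{g1}\\
|g(x+y)-g(x)-\nabla g(x)^\top y|&\le2|a^\top x+\beta|\,|\theta^\top y|^{1+\gamma}+2|a^\top y|\,|\theta^\top y|^\gamma.\label{g2}
\end{align}

\emph{Step 1: the mean before truncation.} We have $\mE S^0=0$ and
$$S(B)-S^0=\nabla f(\eps)\zeta Z^\top+f(\eps)\widetilde Z^\top+\{f(\eps+\zeta)-f(\eps)-\nabla f(\eps)\zeta\}Z^\top+\{f(\eps+\zeta)-f(\eps)\}\widetilde Z^\top.$$

In the first term, $\zeta'$ contributes nothing to the mean, because $Z$ is centered and independent of $\eps$. The mean is therefore $\mE\nabla f(\eps)\,\mE[\zeta''Z^\top]=\mE\nabla f(\eps)\,\mE[\zeta Z^\top]$. By Lemma \ref{nuis}(a),
$$\|\mE[\zeta Z^\top]+\Delta\|_{\max}\preceq se\kappa^2+1/n\preceq\varpi e.$$
By Lemma \ref{nuis}(c), the mean of the first term is thus $-\Delta$, up to entrywise errors $\preceq\varpi e$.

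For the second term, $\mE[\widetilde Z_j\mid\eps]$ equals $w^\top\eps$ plus a variable with $L^q$ norm $\lesssim1/n$. Here $-w^\top$ is the $j$-th row of $\sum_{h,l}\wh W_h\Delta_l\Psi_{h-l}$, and $\Delta_l$ is the $l$-th block of $\Delta$. So $|w|_1\lesssim se$ and $|w|_2\lesssim\rho$. By Lemma \ref{nuis}(d), the entries of the mean are $\preceq\kappa^2se+\kappa\rho+1/n\preceq\varpi e$.

For the third term, use \eqref{g2} and put $x=|a^\top\eps+\beta|$. By independence and H\"older's inequality,
$$\mE\big[x|\theta^\top\zeta|^{1+\gamma}|Z_j|\big]\le2\,\mE\big[x|\theta^\top\zeta'|^{1+\gamma}\big]\mE|Z_j|+2\,\mE x\;\mE\big[|\theta^\top\zeta''|^{1+\gamma}|Z_j|\big]\lesssim\rho^{1+\gamma}.$$
Also $\mE[|a^\top\zeta|\,|\theta^\top\zeta|^\gamma|Z_j|]\lesssim\rho^{1+\gamma}$. For the fourth term, \eqref{g1} and $\min(2,|y|)\le2|y|^\gamma$ give the same bound. Altogether,
\begin{equation}\label{mean}
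\|\mE S(B)+\Delta\|_{\max}\preceq\varpi e+\rho^{1+\gamma}.
\end{equation}

\emph{Step 2: truncation.} Let $y$ be the $(k,j)$ entry of $S^0$. The same entry of $S(B)-S^0$ is
$$y'=\{f_k(\eps+\zeta)-f_k(\eps)\}Z_j+f_k(\eps+\zeta)\widetilde Z_j.$$
By independence,
$$\|x\,\theta^\top\zeta\,Z_j\|_{L^{q/2}}\le\|x\,\theta^\top\zeta'\|_{L^{q/2}}\|Z_j\|_{L^{q/2}}+\|x\|_{L^{q/2}}\|\theta^\top\zeta''Z_j\|_{L^{q/2}}\lesssim\rho.$$
With \eqref{g1} and the Cauchy--Schwarz inequality, this gives $\|y'\|_{L^{q/2}}\lesssim\rho$. Next,
$$|\psi(y+y')-\psi(y)-y'|\le|y'|\,\mathbf 1\{|y|\vee|y'|>b/2\},$$
and the event on the right has probability $\lesssim b^{-q/2}=n^{-1/2}$. By H\"older's inequality, the left side has mean $\lesssim\rho\,n^{-(1-2/q)/2}=\rho\delta\le\varpi e$. Moreover $|\mE\psi(y)|\lesssim b^{1-q}=\delta/\sqrt n\le\varpi e$. Hence \eqref{mean} also holds for $\psi(S(B))$.

\emph{Step 3: fluctuation.} The variable $\psi(y+y')-\psi(y)$ is bounded by $2b$, and its second moment is at most $2b\,\mE|y'|\lesssim b\rho$. This is the first claim. By Lemma \ref{bern}(a) and $e\ge n^{-1/2}$, its average over $I$ differs from its mean by
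$$\preceq\sqrt{b\rho/n}+b/n\le(\sqrt s\,\delta)^{1/2}e+\delta e\le2\varpi e .$$
Finally, $\mathcal D_I(B)-A-\ave_I\bar S_t$ is the sum of these deviations and $\Delta+\mE\psi(S(B))$. This proves the second claim.
\end{proof}

\section{Proof of the Result in Section \ref{GA}}

\begin{proof}[Proof of Theorem \ref{gauss}]
\emph{Variances.} The upper bound follows from Lemma \ref{nuis}(a) and (b). Under (A5), both $f_k\pi$ and $\partial_k(f_k\pi)$ are integrable, so
$$\mE\,\partial_kf_k(\eps_0)=-\mE[f_k(\eps_0)\,\partial_k\log\pi(\eps_0)].$$
The left side is at least $1/2$ by Lemma \ref{nuis}(c). Hence $\mE f_k(\eps_0)^2\ge1/(4M)$. The $l$-th block of $Z_t$ contains the independent summand $\wh K\eps_{t-l}$. We have $\wh K_{jj}\ge1/(2M)$, and the eigenvalues of $\Sigma$ are at least $1/M$. So each coordinate of $Z_t$ has variance at least $1/(4M^3)$.

\emph{Autocovariances.} For $t\ne t'$, write $Z_{tj}=w^\top\eps_{t'}+z$ and $Z_{t'j'}=w'^\top\eps_t+z'$. Here $|w|_1,|w'|_1\lesssim1$, and $(z,z')$ is centered and independent of $(\eps_t,\eps_{t'})$. Then
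$$\mE[S^0_{t,kj}S^0_{t',k'j'}]=\mE[f_k(\eps_0)w'^\top\eps_0]\,\mE[f_{k'}(\eps_0)w^\top\eps_0]+\mE f_k(\eps_0)\,\mE f_{k'}(\eps_0)\,\mE[zz'].$$
By Lemma \ref{nuis}(d), this is $\preceq\kappa^2$ in modulus. The entries of $\bar S_t-S_t^0$ have $L^2$ norm $\lesssim\delta$. Therefore
\begin{equation}\label{acov}
\|\operatorname{Cov}(\bar S_t,\bar S_{t'})-\mathbf 1\{t=t'\}D\|_{\max}\preceq\kappa^2.
\end{equation}
The covariance is exactly zero for $|t-t'|>2d$, because $\bar S_t$ is a function of $\eps_{t-d},\dots,\eps_{t+d}$.

\emph{Blocks.} Let $\ell=\lceil\delta^{-1/2}\rceil$ and $w=\lfloor n_*/(\ell+2d)\rfloor$. Divide $I_*$ into $w$ large blocks of length $\ell$, each followed by a small block of length $2d$, and a remainder of fewer than $\ell+2d$ dates. Write $V=V'+V''$, where $V'$ comes from the large blocks.

The sums over small blocks are independent. By Bernstein's inequality, they contribute $\preceq\ell^{-1/2}+\delta$ to $|V''|_\infty$ with high probability. The remainder contributes at most $C\ell\delta$. So $|V''|_\infty\preceq\delta^{1/4}\le\kappa^{1/2}$ with high probability.

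We have $V'=w^{-1/2}\sum_{i=1}^wx_i$, where $x_i$ is $(w/n_*)^{1/2}$ times the sum over the $i$-th large block. The $x_i$ are i.i.d.\ and centered, with entries bounded by $2b\sqrt\ell$. By \eqref{acov}, their covariance $D'$ satisfies
$$\|D'-D\|_{\max}\preceq\kappa^2+1/\ell+\ell/n\preceq\kappa.$$
After rescaling, (G1) applies with $\beta\lesssim b\sqrt\ell$, and $\beta^2/w\lesssim\delta^2\ell^2\lesssim\delta$. Its error is therefore $\preceq\delta^{1/6}\le\kappa^{1/3}$. By (G3), replacing $D'$ with $D$ costs $\preceq\kappa^{1/2}$. By (G2), restoring $V''$ costs $\preceq\kappa^{1/2}$. Adding the three errors proves the theorem.
\end{proof}

\end{document}
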